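# A Polynomial-Time Approximation Scheme for Equal-Size Least-Squares Clustering in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a set of $m$ rational points in the plane, and let $n$ divide $m$. We want to partition $X$ into $n$ clusters of exactly $m/n$ points so that the sum of squared distances to the cluster centroids is minimum. We show that, for every fixed $\varepsilon>0$, a clustering within a factor $1+\varepsilon$ of the optimum can be computed in deterministic polynomial time. Both the number of clusters and their size are part of the input, and neither is violated. The best earlier bound we know of for this accuracy is quasi-polynomial. The proof reduces the problem to finding a flow modulo 1 in a weighted planar graph. Its main tool is a recursive separator construction in which the flow across each boundary can be recorded, accurately enough, with a logarithmic total number of bits.

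**Key Words.** Least-squares clustering, Power diagrams, Approximation schemes, Planar separators.

## 1. Introduction

This paper is about choosing the sites of a constrained least-squares assignment.

An *equal-size clustering* of a set $X$ of $m$ points assigns exactly $c=m/n$ points to each of $n$ *sites*. Its *cost* is the sum of the squared distances from the points to their sites. For given sites the problem is well understood. Aurenhammer, Hoffmann, and Aronov [3] proved that optimal assignments are induced by power diagrams, and showed how to compute them. With free sites, one obtains the size-constrained version of the centroid problem discussed in their introduction, now usually called balanced $k$-means. Alternating between optimal assignments and centroids leads to a local optimum [5], and has been proposed for drawing electoral districts [13].

Our main result is that, in the plane, the global optimum can be approximated within any fixed factor $1+\varepsilon$ in polynomial time. Apart from $n\mid m$, there is no restriction on $n$, on $c$, or on the positions of the points.

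Without size constraints, local search gives such a scheme in every fixed dimension [12], [15]. With size constraints, there are schemes whose running time is exponential in $n$ [4]. Arora, Raghavan, and Rao [2] treated unsquared distances in quasi-polynomial time, with a small violation of the capacities. The closest work is that of Cohen-Addad [11] on uniform capacities, of which our problem is the case without slack. He gives a polynomial scheme in the plane for unsquared distances, and states a quasi-polynomial scheme for squared distances. Recent work on squared distances in low dimension obtains a constant factor with $(1+\varepsilon)n$ sites [9].

Squaring creates a particular difficulty. A chain of closely spaced clusters can pass mass along a curve of any shape at almost no cost. The relevant geometry is therefore that of a weighted planar graph. Planar metrics embed into graphs of polylogarithmic treewidth with expected distortion $1+\varepsilon$ [7]. However, a polynomial dynamic program can afford only a logarithmic number of bits for an entire separator.

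Section 2 states the result and relates clusterings to flows. Section 3 reduces the problem to a flow problem with local shortcuts. Section 4 constructs the separators. They consist of logarithmically many cells, and consecutive cells have comparable scales. The latter property lets us pass rounding errors from cell to cell, so that a constant number of bits per cell suffices. Section 5 gives the resulting algorithm.

Several ideas are borrowed. Separators of logarithmic size with a small loss per level go back to [1], and rerouting through clusters on a separator is used in [7]. Rounding the flows at portals, and using a previous solution near the cuts and then iterating, appear in [11]. Our graph metric is a variant of the nearest-neighbor metric studied in [10]. Other tools are credited where they are used.

## 2. Clusterings and Flows

We prove the following result.

**THEOREM 1.** *For every fixed $\varepsilon>0$ there is a deterministic algorithm with the following property. Given a set $X$ of $m$ rational points in the plane and a divisor $n$ of $m$, it computes an equal-size clustering with $n$ clusters whose cost is at most $1+\varepsilon$ times the minimum. Its running time is polynomial in the bit length of the input.*

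We may assume that the coordinates are integers, that $c\ge2$, and that $\varepsilon$ is small and rational. It suffices to achieve the factor $1+O(\varepsilon)$. In Sections 2 and 3, hidden constants are absolute unless marked by a subscript $\varepsilon$.

Let $\mu_0$ give mass $1/c$ to each point of $X$. For measures of equal mass, let $W^2$ be the least cost of transporting one to the other under squared distance. Its square root $W$ satisfies the triangle inequality. A measure is *integral* if it is a sum of unit point masses. The transportation polytope is integral, so the minimum clustering cost is $c\cdot\mathrm{opt}$, where
$$\mathrm{opt}=\min\{W^2(\mu_0,\nu): \nu\text{ integral of mass }n\}.$$
It is enough to find a good $\nu$, since the clusters are then given by a constrained least-squares assignment.

**OBSERVATION 1.** *An optimal clustering has the following properties.*

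(a) *If $x$ is assigned to $s$, the open disk with diameter $xs$ contains no site.*

(b) *For any point $p$ and $r>0$, the points within distance $r$ of $p$ whose sites are at distance at least $5r$ from $p$ have mass less than 24.*

PROOF. Every site is the centroid of its cluster. If $y$ is assigned to another site $s'$, exchanging $x$ and $y$ does not help, so $\langle x-y,s-s'\rangle\ge0$. Averaging over $y$ gives $\langle x-s',s-s'\rangle\ge0$, which is (a).

Suppose (b) fails, and take $p$ as the origin. The sites in some sector of angle $30^\circ$ serve mass at least 2 of the points in question. Let $s_0$ be the one of these sites nearest to $p$. Select mass 1 served by the others, with $m_s$ coming from site $s$. Replace $s_0$ by a site at $p$ serving the selected mass, and send the fraction $m_s$ of the old cluster of $s_0$ to $s$. Since $s_0$ is a centroid, the cost changes by at most
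$$r^2+\sum_s m_s\bigl(|s-s_0|^2-(|s|-r)^2\bigr).$$
This is negative, because $|s-s_0|^2\le |s|^2-(\sqrt3-1)|s||s_0|\le |s|^2-3r|s|$. □

Let $\lambda(p)$ be the least $t$ such that the closed axis-parallel square with center $p$ and side $2t$ has $\mu_0$-mass greater than $1/2$. This function is 1-Lipschitz and at least $1/2$. If the cluster of $s$ has mean squared distance $v$, then $\lambda(s)\le\sqrt{2v}$. Writing $s(x)$ for the optimal site of $x$, we obtain
$$\frac1c\sum_{x\in X}\bigl(\lambda(x)^2+\lambda(s(x))^2\bigr)=O(\mathrm{opt}).\tag{1}$$

Take a square of side $O(\operatorname{diam}X)$ with $X$ in its middle ninth. Recursively quarter every square whose side exceeds $\varepsilon/4$ times the value of $\lambda$ at its center. Call the final squares *tiles*. There are $O(m/\varepsilon^2)$ squares on each level, hence polynomially many tiles. A tile containing $p$ has side $\Theta(\varepsilon\lambda(p))$. Let $\hat p$ be a fixed corner of that tile, so that $|p-\hat p|\le\varepsilon\lambda(p)$. Moving every $x\in X$ to $\hat x$ gives a measure $\mu$ with $W^2(\mu_0,\mu)=O(\varepsilon^2)\,\mathrm{opt}$.

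Form the plane graph of tile corners and sides, and triangulate its faces, including the outer one. Parallel edges are allowed. Call the result $Q$. Give vertex $v$ the weight $a(v)=\lambda(v)^2$ and edge $uv$ the length $\ell_{uv}=a(u)+a(v)$. Let $d$ be the shortest-path metric. We need three properties.

**(Q1)** Degrees are $O(1/\varepsilon)$. For adjacent $u,v$, both $\lambda(u)$ and $|u-v|$ are $O(\lambda(v))$.

**(Q2)** Distinct vertices satisfy $|u-v|=\Omega(\varepsilon\lambda(u))$ and $d(u,v)\le C_1|u-v|^2$, where $C_1=O(\varepsilon^{-2})$.

**(Q3)** For every $p$, the disk of radius $2\lambda(p)$ about $p$ has mass greater than $1/2$ under both $\mu_0$ and $\mu$.

Only the bound on $d$ needs comment. The tiles meeting the segment $uv$ have sides $O(|u-v|)$, hence total area $O(|u-v|^2)$. Walking around a tile costs $O(\varepsilon^{-2})$ times its area.

A *flow* $f$ assigns a multiple of $1/c$ to each oriented edge. Let $\partial f(v)$ be its net outflow at $v$. We say that $f$ *balances* a measure $\mu'$ if $\mu'-\partial f$ is integer-valued. Put $\ell(f)=\sum_e\ell_e\|f_e\|$, where $\|\cdot\|$ is the distance to the nearest integer. This cost is subadditive. Put $M=\varepsilon^{-4}$.

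**LEMMA 1.** *Let $\mu'\ge0$ be a measure of mass $n$ on the vertices of $Q$, and let $f$ balance $\mu'$. In polynomial time one can find an integral $\nu$ with*
$$W^2(\mu,\nu)\le(1+O(\varepsilon))\bigl(W^2(\mu,\mu')+M\ell(f)\bigr).$$

PROOF. Scan the vertices by increasing $\lambda$. Keep a vertex if its disk from (Q3) is disjoint from the disks already kept, and call the kept vertices *heaps*. Each vertex $v$ has a heap $h(v)$ with $\lambda(h(v))\le\lambda(v)$ and $|v-h(v)|\le4\lambda(v)$.

Every finite set in the plane has a Euclidean 2-spanner of degree bounded by an absolute constant $\Delta$, computable in polynomial time [19]. Build one on a separate copy of the heaps, and price its edges by their squared lengths. Attach each vertex $v$ of $Q$ as a leaf to $h(v)$, at price $a(v)$.

We may assume $|f_e|=\|f_e\|$. Send $\partial f(v)$ from $v$ to $h(v)$, and send $f_{uv}$ along a spanner path from $h(u)$ to $h(v)$. By (Q1), this costs $O(\ell(f))$. Reduce modulo 1 and orient the edges so that the resulting flow $\varphi$ lies in $[0,1/2]$. Then $y=\mu'-\partial\varphi$ is integer-valued.

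The network polytope $\{\psi:0\le\psi\le1,\ y+\partial\psi\ge0\}$ is integral and contains $\varphi$. It therefore has an integer point $\psi$ that is no more expensive. Put $\nu=y+\partial\psi$. The flow $\varphi-\psi$ leads from $\mu'$ to $\nu$, costs $O(\ell(f))$, and has absolute value at most 1 on each edge. Decompose it into paths and discard cycles.

We now transport $\mu'+\varepsilon^2\mu$ to $\nu+\varepsilon^2\mu$ in $J=\lceil2\Delta/\varepsilon^2\rceil$ equal steps. Each step executes the fraction $1/J$ of every path. Whenever a path leaves a heap by a spanner edge, the arriving mass stops in that heap's disk and replaces an equal amount of the reserve $\varepsilon^2\mu$, which moves on. The amount needed in a disk is at most $\Delta/J\le\varepsilon^2/2$, so it is available by (Q3).

In one step, a particle traverses at most two edges of its path. The squared radius of a heap's disk is at most a constant times the price of any incident edge. Hence a step costs $O(\ell(f)/J)$, and
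$$W(\mu'+\varepsilon^2\mu,\nu+\varepsilon^2\mu)=O\bigl(\sqrt{J\ell(f)}\bigr)=O\bigl(\sqrt{\ell(f)}/\varepsilon\bigr).$$
Finally, go from $(1+\varepsilon^2)\mu$ to $(1+\varepsilon^2)\nu$ through these two measures. The triangle inequality gives
$$W(\mu,\nu)\le W(\mu,\mu')+O\bigl(\sqrt{\ell(f)}/\varepsilon\bigr)+\varepsilon W(\mu,\nu).$$
Rearrange and apply the Cauchy–Schwarz inequality. □

A curve of length $O_\varepsilon(t)$ on which $\lambda=\Omega_\varepsilon(t)$ meets $O_\varepsilon(1)$ tiles. The next lemma supplies such curves wherever there is little mass. We apply it only well inside the initial square.

**LEMMA 2.** *Let $K\ge1$, $|p-p'|\le Kt$, and $\lambda(p),\lambda(p')\ge t/K$. Suppose the $t$-neighborhood of the segment $pp'$ has mass at most $K$ under $\mu_0$ or under $\mu$. Then $\hat p$ and $\hat p'$ are joined by a path whose number of edges is bounded in terms of $K$ and $\varepsilon$.*

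PROOF. Put $s=t/(50K^2)$, and consider the points within $t/2$ of the segment at which $\lambda\le s$. By (Q3), a maximal subset with mutual distances greater than $4s$ has at most $2K$ elements. Draw disks of radius $5s$ about these elements. Each component of their union has diameter at most $20Ks<t/2$. On its convex hull we have $\lambda\le s+20Ks<t/K$, so the hull contains neither $p$ nor $p'$. Follow the segment and walk around the components it meets. This curve has length $O(Kt)$, and $\lambda\ge s$ along it. □

## 3. A Flow Problem with Shortcuts

Lemma 1 charges a large factor for flows, so we use them only for small corrections. Most of the mass travels by shortcuts, at essentially its true cost.

A *shortcut instance* with parameter $\kappa$ consists of the following data.

- A loopless plane triangulation $Q$ of degree at most $\kappa$. It has positive rational vertex weights with $a(u)\le\kappa a(v)$ for adjacent vertices, and lengths $\ell_{uv}=a(u)+a(v)$.
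- An integer $c$, given in unary, and vertex masses $\mu$ that are multiples of $1/c$ with an integer sum.
- A set of *shortcuts*. Shortcut $i$ has a nonempty directed path $P_i$ and a rational price $w_i$.
- A partition of the shortcuts into *groups* of size at most $\kappa$. Each group has a capacity of at most $\kappa$ and a *support*, which is a connected subgraph with at most $\kappa$ edges containing the group's paths.

We require that each edge lie in at most $\kappa$ supports, and that $1/\kappa\le w_i/\ell_e\le\kappa$ for every edge $e$ in the support of the group of $i$.

A *solution* consists of a flow $f$ balancing $\mu$ and amounts $\xi_i\ge0$. The amounts are multiples of $1/c$, and their sum in each group is at most its capacity. Viewing $P_i$ as a unit flow, we define the value of the solution as
$$F=\sum_iw_i\xi_i+\ell\Bigl(f-\sum_i\xi_iP_i\Bigr).$$

**THEOREM 2.** *For fixed $\kappa$ and $\varepsilon>0$, a solution of value at most $1+\varepsilon$ times the minimum can be computed in deterministic polynomial time.*

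The proof occupies Sections 4 and 5. Here we deduce Theorem 1.

Choose a rational $0<\beta\le\varepsilon$ with $MC_1\beta^2\le\varepsilon$, and put $L=\lceil MC_1/\varepsilon\rceil$. For an *offset* $o\in\{0,\dots,L-1\}$, let $t_j=\beta^{-(jL+o)}$ for $j\in\mathbb Z$. Call $(t_j,t_j/\beta]$ a *gap*, and call $(t_j/\beta,t_{j+1}]$ *window* $j$.

For each $j$, lay down a grid of half-open squares of side $t=t_j$. Create a shortcut of window $j$ for every triple $(T,u,v)$ such that

- $T$ is a grid square with $\mu(T)>0$, and the vertex $u$ is within $3t$ of $T$;
- the vertex $v$ satisfies $t/(2\beta)\le|u-v|\le2t_{j+1}$;
- some path of at most $h$ edges leads from $u$ to $v$.

The constant $h=O_\varepsilon(1)$ is fixed in the proof of Lemma 3. The shortcut uses such a path and has price $|u-v|^2/M$.

By (Q1) and (Q2), each shortcut has $\lambda(u)=\Theta_\varepsilon(t)$. Thus $O_\varepsilon(1)$ shortcuts start at each vertex. Likewise, $O_\varepsilon(1)$ shortcuts of window $j$ have their squares within $4t$ of any given grid square. Let $B$ be 24 times the latter bound.

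Call $T$ *rich* if some grid square within $4t$ of it has $\mu$-mass at least $B$, and *poor* otherwise. Each shortcut of a rich square forms its own group, of capacity 24. All shortcuts of a poor square $T$ form one group, of capacity $\mu(T)$. There is only mass $O(B)$ within $4t$ of a poor square, so Lemma 2 connects the starting vertices of its shortcuts by paths with $O_\varepsilon(1)$ edges. This gives the support. We obtain a shortcut instance of polynomial size with $\kappa=O_\varepsilon(1)$.

**LEMMA 3.** *For some offset there is a solution with $MF\le(1+O(\varepsilon))\,\mathrm{opt}$.*

PROOF. Take an optimal clustering. For each $x$ with site $s$, move mass $1/c$ from $\hat x$ to $\hat s$. By (1), these moves cost $(1+O(\varepsilon))\,\mathrm{opt}$, and they turn $\mu$ into an integral measure. For some offset, the moves whose lengths lie in gaps carry at most $1/L$ of this cost. Route them along shortest paths of $Q$. By (Q2), they contribute $O(\varepsilon)\,\mathrm{opt}$ to $MF$.

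Consider a move whose length $r$ lies in window $j$, and put $t=t_j$. By (Q2), $|x-s|=O(r)=O_\varepsilon(t)$. We claim that there are vertices $u,v$, within $3t$ of $\hat x,\hat s$ respectively, that are joined by $O_\varepsilon(1)$ edges. The bound obtained defines $h$.

If $|x-s|<4t$, then $r>t/\beta$ forces $\lambda(x)\ge8t$. Hence $\lambda\ge4t$ on the segment $xs$, and we take $u=\hat x$, $v=\hat s$.

Otherwise, let $I$ be the part of the segment at distance at least $t$ from both ends. By Observation 1(a), all sites are at distance at least $t$ from $I$. By (b), every disk of radius $t/5$ centered on $I$ has $\mu_0$-mass less than 24. In particular, the $t/10$-neighborhood of $I$ has mass $O_\varepsilon(1)$.

Place 49 equally spaced points on the initial part of $I$ of length $t/10$. By (Q3), one of them, $p$, has $\lambda(p)=\Omega(t)$. Choose $p'$ similarly at the other end. Lemma 2 joins $\hat p$ to $\hat p'$. If $\lambda(x)\ge4t$, then $\lambda\ge2t$ between $x$ and $p$, and we take $u=\hat x$. Otherwise $u=\hat p$ is within $3t$ of $\hat x$. Choose $v$ in the same way. This proves the claim.

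Send the move through the shortcut $(T,u,v)$ with $\hat x\in T$, and along shortest paths from $\hat x$ to $u$ and from $v$ to $\hat s$. Its contribution to $MF$, per unit mass, is at most
$$(r+6t)^2+18MC_1t^2=(1+O(\varepsilon))r^2.$$

The capacities of poor squares are clearly respected. It remains to show that mass at most 24 uses the shortcuts of any square $T$. Let $p_0$ be its center. The corresponding points $x$ lie within $2(t+\varepsilon\lambda(p_0))$ of $p_0$. If $\varepsilon\lambda(p_0)>t$, this radius is less than $\lambda(p_0)$, and their mass is at most $1/2$. Otherwise they lie within $4t$ of $p_0$, while $r>t/\beta$ puts their sites at distance at least $20t$. Observation 1(b) applies. □

**LEMMA 4.** *From any solution one can compute in polynomial time an integral $\nu$ with $W^2(\mu,\nu)\le(1+O(\varepsilon))MF$.*

PROOF. View $\mu$ as $m$ particles of mass $1/c$. Let shortcut $i=(T,u,v)$ pick $c\xi_i$ particles. It picks them in $T$ if $T$ is poor, and in a square witnessing richness otherwise. A witnessing square is itself rich. By the capacities and the choice of $B$, we can arrange that no particle is picked twice within one window. A particle picked in window $j$ lies within $10t_j$ of $u$.

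Move each picked particle to the end $v$ of the shortcut that picked it in the highest window. Cancel its other picks. Let $\mu'$ be the result, and put $S=M\sum_iw_i\xi_i$. Then $W^2(\mu,\mu')\le(1+O(\beta))S$.

The flow $f-\sum\xi_iP_i$ balances the signed measure obtained from $\mu$ by transferring each $\xi_i$ from $u$ to $v$. To make it balance $\mu'$, correct it by a path between $u$ and the particle for each executed pick, and by a path between $u$ and $v$ for each cancelled pick.

For a particle moved in window $j$, the squared distances between the ends of these paths sum to at most
$$100t_j^2+\sum_{j'<j}4t_{j'+1}^2=O(t_j^2).$$
By (Q2), all corrections together cost $O(C_1\beta^2S)=O(\varepsilon S/M)$. Now apply Lemma 1. □

To prove Theorem 1, apply Theorem 2 and Lemma 4 for each offset, and keep the best $\nu$. Lemma 3 and the bound on $W(\mu_0,\mu)$ give $W^2(\mu_0,\nu)\le(1+O(\varepsilon))\,\mathrm{opt}$.

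## 4. A Separator Theorem

Fix a shortcut instance with $q$ edges. From now on, hidden constants depend only on $\kappa$. Let $\delta>0$ be sufficiently small in terms of $\kappa$, and put $N=\lceil\delta^{-1}\log q\rceil$. Distances and diameters always refer to the whole graph $Q$.

A *noose* of a connected plane multigraph is a simple closed curve that meets the graph only in vertices, visits each face at most once, and has edges on both sides at each vertex it visits. Equivalently, it is a simple cycle of the *radial graph*, which has an edge for every incidence of a vertex with a corner of a face.

We split $Q$ recursively into *regions*. A region is a connected plane multigraph whose faces have at most three sides and whose edges are edges of $Q$. Its vertices are *holes* and *ordinary* vertices. An ordinary vertex is a vertex of $Q$ and retains all its edges. The first region is $Q$ itself. A split has three steps.

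1. Partition the ordinary vertices into connected *cells*. Each cell has a distinguished vertex, its *hub*, and a *scale* $\sigma$. Some cells are single vertices $v$ with $\sigma=a(v)$ and are declared *exact*. The others are *bulk* cells.
2. Contract a spanning tree of each cell, keeping loops and parallel edges. Choose a noose in the resulting graph $H$. The cells on the noose are called *used*.
3. Form one child for each side. Keep the edges on that side, shrink the other side together with the noose to a new hole, and expand the unused cells again.

The holes on the noose cut its cyclic sequence of cells into *runs*. If there are no holes on it, cut the sequence anywhere. On each side, the edge ends belonging to a run form an interval around the new hole, called an *arc*. Later nooses through that hole may cut an arc into smaller arcs.

Define a *penalty* $D_e$ for each edge. If both ends of $e$ lie in the same used bulk cell, call $e$ *inner* and put $D_e=\ell_e$. Otherwise, $D_e$ is the sum of the scales of the used bulk cells containing its ends.

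**THEOREM 3.** *Given positive rational numbers $z_e$, one can compute in polynomial time a binary tree of regions with the following properties.*

(i) *Every leaf has $O(1)$ edges.*

(ii) *Every region has $O(1)$ arcs, and every run has $O(N)$ cells.*

(iii) *The diameter of a used cell and the lengths of its incident edges are $O(\sigma)$. Consecutive cells of a run are adjacent in $Q$, and their scales differ by a factor $O(1)$.*

(iv) $\sum_eD_ez_e=O(\delta)\sum_e\ell_ez_e$.

We use three known facts.

**Fact A** [16]. There are absolute constants $\chi,K$ with the following property. Given a planar graph with positive edge lengths and $r>0$, one can color its vertices with $\chi$ colors in polynomial time so that every *class* has diameter at most $Kr$. A class is a maximal set connected by monochromatic steps of distance at most $r$. (Try two offsets in each of the constantly many rounds of the decomposition in [16], and color a vertex by a choice that leaves its $r$-ball uncut.)

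**Fact B** [14]. If every vertex of a planar graph is within $h\ge1$ edges of one of $p$ marked vertices, the treewidth is $O(h\sqrt p)$.

**Fact C** [20]. For a 2-connected planar multigraph, one can compute in polynomial time a minimum-width carving all of whose cuts have two connected sides. Here a *carving* is a cubic tree whose leaves are the vertices. Its width is the size of the largest cut defined by a tree edge.

**LEMMA 5.** *Let $H$ be a connected plane multigraph of treewidth $w$ whose faces have at most three sides. Give its edges nonnegative weights of sum 1, each at most $1/8$. In polynomial time one can find a noose through $O(w+1)$ vertices with weight at most $2/3$ on each side.*

PROOF. The vertices of each face form a clique, so the radial graph has treewidth at most $\max(w,3)$. Its dual is the 4-regular medial graph, whose vertices are the edges of $H$. Planar duality changes treewidth by at most an additive constant [6]. Since its degree is bounded, the medial graph has a carving of width $O(w+1)$.

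Ignoring loops, each cut vertex of the medial graph lies in exactly two blocks. Hence some block has weight at most $1/2$ hanging at each of its cut vertices. Add these weights to the cut vertices, whose weights become at most $5/8$. Apply Fact C to this block. Some edge of the carving has weight at most $2/3$ on both sides. Its cut has two connected sides, so it is dual to a simple cycle of the radial graph. □

The scales will come from a nonempty set $A$ of vertices, called *centers*. Put
$$\rho(v)=\max\{a(v),d(v,A)\}.$$
This function is 1-Lipschitz, equals $d(v,A)$ outside $A$, and satisfies $\ell_{uv}\le(1+\kappa)\rho(v)$. Let $d'$ be the metric with edge lengths $\ell'_{uv}=\ell_{uv}/\min(\rho(u),\rho(v))$. Following shortest paths gives
$$d(u,v)\le(e^{d'(u,v)}-1)\rho(v),\qquad d(u,v)\le\rho(v)/2\ \Longrightarrow\ d'(u,v)\le1.\tag{2}$$
Put $b=2(2+\kappa)$. *Band* $s$ consists of the vertices outside $A$ with $b^s\le\rho<2b^{s+1}$.

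**LEMMA 6.** *One can compute $O(|A|)$ vertices, called posts, with the following property. For every $s$, each connected subset of band $s$ that avoids the unit $d'$-balls about the posts has diameter $O(b^s)$.*

PROOF. Let $A_s=A$ for sufficiently small $s$. Inductively, let $A_s$ be a maximal subset of $A_{s-1}$ with mutual distances greater than $b^s$. Every vertex of band $s$ is within $r_s=(2b+2)b^s$ of $A_s$.

Call a point of $A_s$ *crowded* if another one lies within $2r_s+2(1+\kappa)b^{s+1}$ of it. Let $p_s$ be the number of crowded points. For a suitable constant $j$, at most half of them survive in $A_{s+j}$, since the survivors have distinct nearby points that do not survive. Thus $\sum_sp_s=O(|A|)$.

Fix $s$ and grow a shortest-path forest from the crowded points. We cut its Voronoi diagram by spokes, as in [17]. Suppose $p_s\ge3$. The duals of the nonforest edges form a connected graph with one face for each tree. Repeatedly delete its vertices of degree one. By Euler's formula, $2p_s-4$ vertices of degree three remain.

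Each of these is a triangle of $Q$. From its interior, draw a *spoke* through each corner and along the forest to the root. The spokes cut the faces of the diagram into sectors, each bordering one path between branch points. Consequently, a connected vertex set avoiding the spokes meets at most two trees. If $p_s\le2$, no spokes are needed.

On each spoke, consider the vertices of band $s$ within $r_s$ of the root. Make a maximal $b^s/2$-separated subset of them posts. This gives $O(1)$ posts per spoke. By (2), their unit $d'$-balls cover the vertices considered.

Let $Z$ be a set as in the statement, and consider the points of $A_s$ within $r_s$ of $Z$. If there is only one, we are done. Otherwise, the connectedness of $Z$ implies that all of them are crowded. Every vertex of $Z$ is then within $r_s$ of its root. Hence $Z$ avoids the spokes and meets at most two trees, so its diameter is $O(b^s)$. □

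**LEMMA 7.** *Let $R$ be a region whose edges meet at most $N^2$ previously used cells, all satisfying* (iii). *Put $V=\sum_{e\in R}z_e(\ell_e+D_e)$, with the penalties incurred so far. One can partition the ordinary vertices into cells such that:*

(a) *The bounds in* (iii) *hold for all cells and all adjacent pairs of cells.*

(b) *Each bulk cell contains an $O(N^{-2})$ fraction of the edges of $R$, and using it increases $\sum D_ez_e$ by $O(V/N^2)$.*

(c) *The contracted graph $H$ has treewidth $O(N)$.*

PROOF. Give each edge of $R$ the *volume* $z_e(\ell_e+D_e)+V/|E(R)|$. In this proof, all other edges have volume zero and $z_e=0$. For a vertex set $S$, let $\operatorname{vol}(S)$ be the volume of the edges meeting it. Put $\tau=V/N^2$.

*Centers.* We use the greedy rule of [18]. For each vertex, take the smallest closed $d$-ball about it of volume greater than $\tau$. Scan the balls by increasing radius, keeping a ball if it is disjoint from those already kept. Let $A$ consist of the centers of the kept balls and the hubs of the previously used cells met by edges of $R$. Then $|A|=O(N^2)$. For $v\notin A$, every ball about $v$ of radius less than $\rho(v)/2$ has volume at most $\tau$. By (2),
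$$\operatorname{vol}\{u:d'(u,v)\le1/4\}\le\tau\qquad(v\notin A).\tag{3}$$
The ordinary vertices in $A$ become the exact cells.

*Pieces.* Apply Fact A to $d'$, with a constant $r$ such that $(2K+3)r\le1/4$. For a class $Y$, let $Y^+$ be the set of vertices at $d'$-distance less than $r/2$ from $Y$. These sets are disjoint within each color.

Give edge $uv$ the cost $z_{uv}\min(\rho(u),\rho(v))$. Its cost times $\ell'_{uv}$ is at most its volume. By averaging, for some $t\in[0,r/2)$ the edges leaving $\{d'(\cdot,Y)\le t\}$ cost at most $(2/r)\operatorname{vol}(Y^+)$. Sever these edges, for every class $Y$. The remaining components on the ordinary vertices outside $A$ are the *pieces*. Each lies in some $Y^+$, so its $d'$-diameter is at most $(K+1)r$.

The *load* of a piece is its volume plus $\sum z_{uv}\rho(u)$, summed over the edges with $u$ inside and $v$ outside the piece. If $v$ is a center, or $v$ lies in a previously used cell, or $\ell'_{uv}\ge r$, then $\rho(u)=O(\ell_{uv}+D_{uv})$. The term is then at most a constant times the volume of $uv$.

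Every other edge in the sum was severed on behalf of a class $Y$ for which $Y^+$ lies in the $d'$-ball of radius $1/4$ about any fixed vertex of the piece. By (3) and disjointness within colors, each piece has load at most some $\tau_1=\Theta(\tau)$. The total load is $O(V)$.

*Districts.* Compute the posts of Lemma 6. Color the vertices again by Fact A, now with radius $\kappa+4$ in $d'$. Process the colors in order. For each color, take the unassigned pieces that meet the unit ball of a post of that color. The connected components of their union are *post districts*. The posts responsible for one component belong to one class, so its $d'$-diameter is $O(1)$.

Give each remaining piece the *level* $\lfloor\log_b\min\rho\rfloor$. Adjacent pieces differ by at most one in level. The components formed by pieces of equal level are *level districts*. By (2) and Lemma 6, in every district of either kind $\rho$ varies by a factor $O(1)$ and the diameter is $O(\rho)$.

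*Cells.* Within each district, start with the pieces and merge adjacent parts as long as their total load is at most $2\tau_1$. The final parts are the bulk cells. Choose any vertex as hub, and its value of $\rho$ as scale. Statements (a) and (b) follow from the bounds on districts and loads.

*Treewidth.* In $H$, mark the holes, the exact cells, the cells containing posts, and the cells of load greater than $\tau_1$. There are $O(N^2)$ marks. If a district has several cells, each of them is marked or adjacent to a mark, since no further merge was possible.

Unit balls are connected. Hence a post district either contains a post, or is adjacent to a hole, an exact cell, or a post district of an earlier color. By induction, all cells of post districts are within $\chi+1$ edges of a mark.

Consider a cell more than $\chi+2$ edges from every mark. It and all its neighbors are entire level districts. It cannot lie in a triangle, because two vertices of the triangle would have the same level and would belong to one district. Since faces have at most three sides, triangles generate the cycle space of the simple graph underlying $H$. Such a cell therefore lies on no cycle of that graph. Fact B, applied to the remaining vertices, proves (c). □

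PROOF OF THEOREM 3. Split regions by Lemmas 7 and 5, stopping at a suitable constant number of edges. Balance, in rotation, the number of edges, the number of holes, and the number of arcs. Skip a turn for holes or arcs if there are at most 16 of them.

The weight of a hole is placed on an incident edge, and that of an arc on its first edge. The weight of the contracted edges of a cell is placed on an edge of $H$ incident to that cell. By Lemma 7(b), no edge receives more than $1/8$ of the total.

The depth is $O(\log q)$. A split adds at most one hole to each child, so periodic balancing keeps the number of holes bounded. A split therefore adds $O(1)$ arcs, and their number stays bounded too. Each noose has $O(N)$ cells. Thus each region meets $O(N)\le N^2$ used cells, as Lemma 7 requires. Consecutive cells on a noose share a face and hence are adjacent. This proves (i)–(iii).

Splitting $R$ increases $\sum D_ez_e$ by $O(N)\cdot O(V/N^2)$. Regions at the same depth have disjoint edge sets. Each level therefore multiplies $\sum z_e(\ell_e+D_e)$ by at most $1+O(1/N)$. Over $O(\log q)$ levels the factor is $1+O(\delta)$, which proves (iv). □

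## 5. Computing the Flow

We would like to apply Theorem 3 with $z$ describing an optimal solution. Since that solution is unknown, we first compute a list of trees by reweighting, as is done for tree metrics in [8].

**LEMMA 8.** *In polynomial time one can compute a list of trees satisfying* (i)–(iii) *such that, for every $z\ge0$, some tree in the list satisfies* (iv).

PROOF. Start with weights $y_e=1$. Apply Theorem 3 with $z_e\ell_e=y_e/\sum_{e'}y_{e'}+1/q$. For a suitable constant $C$, the numbers $x_e=D_e/(C\delta q\ell_e)$ satisfy $x_e\le1$ and $\sum y_ex_e\le q^{-1}\sum y_e$. Multiply each $y_e$ by $1+x_e$, and repeat for $T=q\lceil\log q\rceil$ rounds.

At the end $y_e\le q(1+1/q)^T$. Since $1+x\ge2^x$ on $[0,1]$, the values $x_e$ for any fixed edge sum to $O(\log q)$. The average of $D_e$ over the list is therefore $O(\delta)\ell_e$. □

**LEMMA 9.** *Let $F^*$ be the minimum value. Given a solution $(\xi^0,f^0)$ of value $F^0$, one can compute a solution of value at most $F^*+O(\delta)(F^*+F^0)$. The time is $2^{O(N/\delta)}$ times a polynomial in the input length.*

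PROOF. Let $(\xi^*,f^*)$ be optimal. For the analysis, put
$$z_e=\|f^*_e\|+\|f^0_e\|+\sum_i(\xi_i^*+\xi_i^0),$$
where the sum runs over the shortcuts of all groups whose support contains $e$. Then $Z=\sum\ell_ez_e=O(F^*+F^0)$. The algorithm tries every tree from Lemma 8. We analyze one with $\sum D_ez_e=O(\delta Z)$.

*A restricted problem.* Form a graph $\widehat Q$ by contracting the used bulk cells and deleting inner edges. Between any two consecutive cells of a run, add two parallel *links*, one for each side of the noose. The length of a link is the distance between the two hubs. Call a group *frozen* if its support meets a used bulk cell.

In the restricted problem, frozen groups keep their amounts from $\xi^0$. We choose the other amounts, and a flow $g$ on $\widehat Q$ whose net outflow is an integer at every vertex. Set $g_e=0$ on inner edges. The objective is
$$\sum_iw_i\xi_i+\sum_{e\in Q}\ell_e\Bigl\|f_e^0+g_e-\sum_i\xi_iP_i(e)\Bigr\|+\sum_{e\in\widehat Q}k_e\|g_e\|.\tag{4}$$
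For a link, $k_e$ is its length. For any other edge, $k_e=O(D_e)$ is the sum of the distances from those of its ends that lie in used bulk cells to their hubs.

Route the links and these connections to the hubs along shortest paths. This turns $g$ into a circulation modulo 1 on $Q$. Adding it to $f^0$ gives a solution of the shortcut instance with value at most (4).

Conversely, take $g=f^*-f^0$ on the noninner edges and zero on the links. Use $\xi^*$ in the groups that are not frozen. Each frozen support contains an edge with $D_e=\Omega(\ell_e)$. Thus freezing, resetting the inner edges, and the last sum in (4) together cost $O(\sum D_ez_e)$. This restricted solution has value $F^*+O(\delta Z)$.

*Rounding along a run.* Choose representatives with $|g_e|\le1/2$. Consider a run of cells $1,\dots,p$, where $p=O(N)$, with scales $\sigma_j$. Let $m_j$ be the sum of $z_e$ over the noninner edges at cell $j$, and put $S=\sum_j\sigma_jm_j$.

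The sum of $S$ over all runs is $O(Z)$. Indeed, bulk cells contribute at most $\sum D_ez_e$. Exact cells contribute at most $Z$, because each vertex is used at most once.

If $S=0$, all quantities recorded below are zero. Otherwise, let $U$ be the least power of two with $U\ge\delta S/N$. Define the *unit* $u_j$ by letting $cu_j$ be the largest power of two not exceeding $\max(1,cU/\sigma_j)$. Then $u_j\ge U/(2\sigma_j)$, and consecutive units differ by a factor $O(1)$. Rounding a multiple of $1/c$ down to a multiple of $u_j$ changes it by at most $U/\sigma_j$.

Let $\phi_j$ be the net flow from cell $j$ into the first side of the noose, so that $|\phi_j|\le m_j$. For each $j<p$, add a circulation on the two links between cells $j$ and $j+1$ that rounds $\phi_1+\dots+\phi_j$ down to a multiple of $u_j$. By (iii), this costs $O(U)$ per cell.

For $1<j<p$, the new value $\tilde\phi_j$, links included, is a multiple of $\min(u_{j-1},u_j)$ and satisfies
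$$|\tilde\phi_j|\le m_j+u_{j-1}+u_j.$$
The net flow into the second side is $-\tilde\phi_j$ modulo 1. Different runs have different cells, so these corrections do not interfere.

Next consider a group that is not frozen and whose support contains used exact cells. Round its amounts down to multiples of the largest unit of those cells. They are then multiples of all those units, and the capacity is still respected. Each exact cell meets $O(1)$ supports, so this also costs $O(U)$ per cell. The loss is $O(NU)=O(\delta S)$ per run, and $O(\delta Z)$ in total.

The *record* of a run consists of $U$, the values $\tilde\phi_j$ for $1<j<p$, and the amounts in the unfrozen groups whose supports meet its exact cells. Expressed in the respective units, these values form an integer vector with $O(N)$ entries. Their absolute values sum to
$$O\Bigl(N+\sum_j\sigma_jm_j/U\Bigr)=O(N/\delta).$$
There are $2^{O(N/\delta)}$ such vectors and polynomially many choices of $U$. All possible records can thus be listed without knowing $z$.

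*The dynamic program.* Attach the link between cells $j$ and $j+1$ on a given side to the first edge of cell $j+1$ on that side. For a region $R$, let $\widehat E(R)$ consist of its noninner edges and all links attached to its edges. The sets of the two children partition $\widehat E(R)$.

The *state* of $R$ has two parts. The first is the net flow of $\widehat E(R)$, modulo 1, at every vertex that also has edges outside this set. The second is the amounts in the unfrozen groups whose supports have edges both inside and outside $R$.

Suppose an arc of $R$ contains edge ends of cells $j,\dots,j'$ of a run. For a cell strictly between $j$ and $j'$, all its edges and both its links on that side belong to $\widehat E(R)$. Its net flow is therefore given by the record. We let each of the cells $j-1$, $j$, and $j'$ have any of the $c$ residues. Over all arcs, this accounts for every vertex in the first part of the state.

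A support occurring in the second part is connected and avoids used bulk cells. It therefore contains an exact cell on an arc of $R$, so its amounts are given by a record as well.

There are $O(1)$ arcs. Hence we can list $2^{O(N/\delta)}$ times polynomially many states for $R$, and the list contains the state of the rounded solution.

Charge the price terms of each group to one edge of its support. The terms of inner edges and frozen groups are constants. At a leaf there are $O(1)$ edges, links, and groups, so we try all values. At an internal node, we try all pairs of listed states of its children. We check that shared amounts agree, that flow is conserved modulo 1 at vertices that become internal, and that the resulting state is listed. For each state we keep the cheapest combination.

The result at the root is feasible for the restricted problem and is no worse than the rounded solution. Its value is therefore $F^*+O(\delta Z)$. □

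PROOF OF THEOREM 2. Start with $\xi=0$ and a flow on a spanning tree that balances $\mu$. Choose $\delta$ so that the term $O(\delta)$ in Lemma 9 is at most $\varepsilon/10$, where we may assume $\varepsilon\le1$. Then $2^{O(N/\delta)}=q^{O(1/\delta^2)}$ is polynomial.

Apply Lemma 9 repeatedly. The excess of the value over $(1+\varepsilon/2)F^*$ shrinks by a factor of at least 10 in each round. The initial value and the reciprocal of the least positive value are at most exponential in a polynomial of the input length. Polynomially many rounds therefore suffice. □

This also completes the proof of Theorem 1.

## 6. Concluding Remarks

The exponent of the running time grows very quickly as $\varepsilon$ decreases, and the algorithm is not practical. It is open whether the exponent can be made independent of $\varepsilon$.

Equality of the cluster sizes is essential to our argument. It allows flows to be taken modulo 1, so that a previous solution can be substituted inside a cell without tracking how many sites the cell contains. Theorem 1 does not cover several different prescribed sizes, or capacities with slack. The separators of Section 4 do not depend on this restriction, and they may help to settle those cases.
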